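# Output stream of an integrating neuron with arbitrary leak. Log-concavity of the interspike interval density for exponentially distributed impulses

Claude

*Autonomous unpublished manuscript*

An integrate-and-fire neuron with excitatory Poisson input and reset to rest is studied without the diffusion approximation. For exponentially distributed impulse heights, the density of output interspike intervals is proved to be log-concave, hence unimodal, for every threshold, every input rate and every non-negative Lipschitz leak. For gamma distributed heights, log-concavity holds for all thresholds, rates and non-decreasing leaks of this kind if and only if the shape parameter is at most 1. For equal heights and a suitable constant leak, the number of modes grows without bound with the threshold.

## 1. Introduction

The interspike interval (ISI) of an integrate-and-fire neuron is a first passage time, [1, 2]. In the diffusion approximation the shape of its density is known whatever the leak law is. The passage time density of a one-dimensional diffusion is unimodal, [3], and it is log-concave when the diffusion starts from a reflecting lower boundary, [4].

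With impulses of finite height the situation is different. Vidybida [5] computed the ISI density of a leaky neuron which two equal impulses can trigger (see also [6]), and found that it can be bimodal. He suggested that this is explained by the small number of impulses needed for a spike. This raises a general question: for which inputs of finite height does the theorem on the shape of the density survive?

The total positivity behind the diffusion theory is not available here, since among irreducible Markov chains it characterizes birth and death processes, [7]. For a neuron with no leak the question reduces to sums of independent heights, treated in [8]. For Markov chains which move down by unit steps, [9] gives conditions for a monotone hazard rate, but a monotone hazard does not exclude a second mode. The standard solvable model with finite impulses has exponentially distributed heights. For it, exact transforms, mean intervals, firing rates and spectra have been obtained, [10–14]. We know of no theorem on the shape of its ISI density.

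In this work the input is purely excitatory, the neuron is reset to rest, and the leak is non-negative and Lipschitz. The main result, Theorem 1, is a counterpart of the theorem of [4] for finite impulses. For exponential heights the ISI density is log-concave for every leak law, however low the threshold is. The proof reduces the forward equation to a cooperative nonlinear system.

Section 4 shows how the answer depends on the distribution of heights. If their density is continuously differentiable, the firing hazard is non-decreasing for all parameters exactly when that density is non-increasing (Theorem 2). In the gamma family with non-decreasing leaks, the exponential law is the exact boundary of log-concavity (Theorem 3). Equal heights with a constant leak can give arbitrarily many modes at high thresholds (Theorem 4).

## 2. Statement of the problem

### 2.1. Definition of the neuron

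The neuron is specified by

1. a threshold $V_0>0$;
2. a leak $g$, which is a non-negative Lipschitz function on $[0,V_0]$.

Between input impulses the excitation $V$ obeys
$$\dot V=-g(V).\tag{1}$$
If it reaches the resting value $0$, it stays there until the next impulse. Denote by $\varphi_s(x)$ the value reached from $x$ after time $s$ without input. This function is continuous, non-decreasing in $x$, and $\varphi_s(x)\le x$.

An impulse of height $h$ changes $V$ to $V+h$. If the new value exceeds $V_0$, the neuron fires and returns to $V=0$.

The choice $g(V)=V/\tau$ gives the leaky neuron of [1, 5]. A constant $g$ gives a compound Poisson process with drift, held at rest from below. Unless stated otherwise, $g$ is not assumed to be monotone.

### 2.2. The input stream

Impulses arrive at the moments $l_1<l_2<\dots$ of a Poisson process of rate $\lambda$. Their heights $h_1,h_2,\dots$ are positive, identically distributed, and independent of each other and of the moments. Put
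$$G(y)=\Pr\{h_1>y\},\qquad G_2(y)=\Pr\{h_1+h_2>y\}.$$
Except in Section 4.4, the heights have a density $\nu$.

### 2.3. The output stream

The output is a renewal process. It is described by the time $T$ of the first spike when $V(0)=0$. This time is finite almost surely, because a sufficiently dense burst of impulses triggers the neuron from any state.

Firing happens only at input moments. Therefore $T$ has the density
$$P(t)=\lambda\,\mathsf E\big[G(V_0-V(t));\ T>t\big].\tag{2}$$
We also use the survival function and the hazard,
$$S(t)=\Pr\{T>t\},\qquad r(t)=P(t)/S(t).$$

Almost surely, a fixed $t$ is not an input moment. So $\mathsf E[w(V(t));\,T>t]$ is continuous in $t$ for every continuous $w$. In particular, $P$ and $r$ are continuous when the heights have a density.

A positive function is log-concave if its logarithm is concave. The hazard is non-decreasing exactly when $S$ is log-concave. If $P$ is log-concave, then it is unimodal. Its hazard is then also non-decreasing, since
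$$\frac1{r(t)}=\int_0^\infty\frac{P(t+u)}{P(t)}\,du .$$

We shall twice use the following *stability property*. If the heights have a density, then almost surely no impulse brings the excitation exactly to $V_0$. Only finitely many impulses arrive before $t$, and the excitation after each of them depends continuously on the preceding data. Hence, almost surely, sufficiently small errors in the moments, in the heights and in the decay between impulses do not change whether $T>t$, and change $V(t)$ only slightly.

## 3. Log-concavity of $P(t)$ for exponential heights

We need an elementary fact on cooperative systems, [15]. Let $\dot y=B(t)y$, where the matrix $B(t)$ is continuous and has non-negative off-diagonal entries. Then, componentwise,
$$y(0)\ge0\quad\Longrightarrow\quad y(t)\ge0\ \text{ for all } t\ge0.\tag{3}$$
Indeed, on a bounded time interval and for large $c$, the vector $e^{ct}y$ solves a system with a non-negative matrix. All Picard iterates of that system are non-negative.

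**Theorem 1.** *Let the heights be exponentially distributed with mean $h$. Then for every leak $g$, every $V_0$ and every $\lambda$, the density $P(t)$ is log-concave on $[0,\infty)$.*

*Proof.* We prove the statement for a neuron with finitely many levels and then pass to the limit.

*Step 1. The neuron with finitely many levels.* Put $\delta=V_0/n$ and $q=e^{-\delta/h}$. Consider a Markov chain $X(t)$ on $\{0,\dots,n\}$ with $X(0)=0$. It moves from $i\ge1$ to $i-1$ at rate $d_i=g(i\delta)/\delta\ge0$. At the moment $l_k$ it moves up by $\lfloor h_k/\delta\rfloor$, and it fires if it passes $n$. The upward step is at least $m$ with probability $q^m$.

Let $p_i(t)$ be the probability that the chain has not fired and is at level $i$. For $0\le i\le n$ define
$$M_i=\sum_{k=0}^i q^{-k}p_k,\qquad j_i=\lambda q^{i+1}M_i-d_{i+1}p_{i+1},\tag{4}$$
where $d_{n+1}=0$. All $M_i$ are positive, since $p_0(t)\ge e^{-\lambda t}$. The quantity $j_i$ is the net probability flux out of $\{0,\dots,i\}$. Thus the forward equation is
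$$\dot p_i=j_{i-1}-j_i,\qquad j_{-1}=0,\tag{5}$$
and the density of the firing time is
$$P_n(t)=j_n(t)=\lambda q^{n+1}M_n(t).\tag{6}$$
Summation by parts in (5) gives
$$\dot M_i=-q^{-i}j_i+(1-q)\sum_{k=0}^{i-1}q^{-k-1}j_k.\tag{7}$$

*Step 2. The fluxes are non-negative.* From (4), (5) and (7),
$$\frac{dj_i}{dt}=-\lambda q\,j_i+\lambda(1-q)\sum_{k=0}^{i-1}q^{i-k}j_k+d_{i+1}(j_{i+1}-j_i).$$
The off-diagonal coefficients are non-negative. Because the chain starts at rest, $j_i(0)=\lambda q^{i+1}>0$. By (3),
$$j_i(t)\ge0\quad\text{for all } i,\ t.\tag{8}$$

*Step 3. A closed system for ratios.* For $1\le i\le n$ introduce
$$x_i=\frac{M_i}{M_{i-1}}-1=\frac{q^{-i}p_i}{M_{i-1}}\ge0,\qquad b_i=\lambda-d_ix_i,$$
and put $b_{n+1}=\lambda$. Then $j_{i-1}=q^iM_{i-1}b_i$ for $1\le i\le n+1$. So (8) means that $b_i\ge0$ along our solution.

Divide (7) by $M_i$. Since $M_{k-1}/M_i=\prod_{m=k}^i(1+x_m)^{-1}$, we get
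$$\frac{\dot M_i}{M_i}=-q\,b_{i+1}+(1-q)A_i,\qquad
A_i=\sum_{k=1}^i\frac{b_k}{(1+x_k)\cdots(1+x_i)},\quad A_0=0.\tag{9}$$
We regard $b_i$ and $A_i$ as functions of $x=(x_1,\dots,x_n)$. The function $A_i$ depends only on $x_1,\dots,x_i$. For $1\le m\le i$, along our solution,
$$\frac{\partial A_i}{\partial x_m}
=-\frac{d_m}{(1+x_m)\cdots(1+x_i)}-\frac1{1+x_m}\sum_{k=1}^m\frac{b_k}{(1+x_k)\cdots(1+x_i)}\le0.\tag{10}$$
Here we used $d_m\ge0$ and $b_k\ge0$.

Next, note that
$$\frac{\dot x_i}{1+x_i}=\frac{\dot M_i}{M_i}-\frac{\dot M_{i-1}}{M_{i-1}},\qquad (1+x_i)A_i=A_{i-1}+b_i .$$
Substituting (9), we obtain the autonomous system
$$\dot x_i=\Phi_i(x):=q(1+x_i)(b_i-b_{i+1})+(1-q)(b_i-x_iA_{i-1}),\qquad x(0)=0.\tag{11}$$

*Step 4. The ratios are non-decreasing.* Along the solution, the off-diagonal entries of the Jacobian matrix of $\Phi$ are
$$\frac{\partial\Phi_i}{\partial x_m}=
\begin{cases}
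-(1-q)\,x_i\,\partial A_{i-1}/\partial x_m, & m<i,\\
q(1+x_i)\,d_{i+1}, & m=i+1,\\
0, & m>i+1.
\end{cases}$$
By (10), all of them are non-negative. The velocity $y=\dot x$ solves $\dot y=\Phi'(x(t))\,y$, and
$$y_i(0)=\Phi_i(0)=(1-q)\lambda>0 .$$
By (3), $\dot x_i(t)\ge0$ for all $i$ and $t$. Now (6), (9) and (10) give
$$\frac{d^2}{dt^2}\ln P_n(t)=(1-q)\sum_{m=1}^n\frac{\partial A_n}{\partial x_m}\,\dot x_m\le0 .$$
Thus $P_n$ is log-concave.

*Step 5. The limit $n\to\infty$.* Consider a time interval between two impulses. Extend $g$ to negative arguments by the constant $g(0)$, and temporarily let both the chain and the solution of (1) run below zero. Stopping at zero amounts to taking positive parts afterwards.

With time $s$ counted from the beginning of the interval, the process
$$\delta X(s)-\delta X(0)+\int_0^s g(\delta X(u))\,du$$
is a martingale with variance at most $\delta s\max g$. By the inequalities of Doob and Gronwall, $\delta X$ follows the flow $\varphi$ with an error which tends to zero in probability. The error in each height is at most $\delta$.

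The stability property and bounded convergence now give
$$P_n(t)=\lambda\,\mathsf E\big[e^{-(V_0+\delta-\delta X(t))/h};\ \text{no firing up to } t\big]\longrightarrow P(t)$$
for every $t$. The limit is positive, and a positive pointwise limit of log-concave functions is log-concave. ∎

Theorem 1 also covers excitatory conductance impulses with a reversal potential $E>V_0$. Suppose an impulse multiplies $E-V$ by $e^{-\xi}$, where $\xi$ is exponentially distributed. In the variable $-\ln(1-V/E)$ the impulses are additive and exponential. The leak becomes $g(V)/(E-V)$, which is again non-negative and Lipschitz.

## 4. Other distributions of heights

### 4.1. An ordering of measures

Call a set $I\subset[0,V_0]$ *initial* if it contains $[0,x]$ whenever it contains $x$. We write $\mu(u)=\int u\,d\mu$.

**Definition.** For finite measures on $[0,V_0]$, we write $\mu\preceq\mu'$ if
$$\mu'(I)\,\mu(J)\le\mu(I)\,\mu'(J)\quad\text{for all initial sets } I\subset J .$$

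This is the reversed hazard rate order, [9, 16]. The next property is standard. We include its proof because our measures are not normalized.

**Lemma 1.** *If $\mu\preceq\mu'$, and $u,v$ are bounded, non-negative and non-increasing, then*
$$\mu'(uv)\,\mu(v)\le\mu(uv)\,\mu'(v).$$

*Proof.* The inequality is linear in $u$, and the sets $\{u>c\}$ are initial. So we may take $u=1_I$ with $I$ initial. The inequality then reads
$$\mu'(v1_I)\,\mu(v1_{I^c})\le\mu(v1_I)\,\mu'(v1_{I^c}).\tag{12}$$
This is clear if $\mu'(I)=0$. Otherwise put $\rho=\mu(I)/\mu'(I)$. The definition gives $\mu(J)\ge\rho\mu'(J)$ for initial $J\subset I$, and $\mu(J\setminus I)\le\rho\mu'(J\setminus I)$ for initial $J\supset I$. Integrating over the level sets of $v$, we get
$$\mu(v1_I)\ge\rho\,\mu'(v1_I),\qquad \mu(v1_{I^c})\le\rho\,\mu'(v1_{I^c}).$$
These two inequalities imply (12). ∎

**Lemma 2.** *Let $w$ be a positive continuous function on $[0,V_0]$. Suppose that*

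(a) *for each $y\le V_0$, the function $\nu(y-x)/w(x)$ is non-decreasing in $x\in[0,y)$;*

(b) *the function $\dfrac1{w(x)}\displaystyle\int_x^{V_0}\nu(y-x)w(y)\,dy$ is non-increasing in $x$;*

(c) *for each $s>0$, the function $w(\varphi_s(x))/w(x)$ is non-increasing in $x$.*

*Then $a(t)=\mathsf E[w(V(t));\,T>t]$ is log-concave.*

*Proof.* Divide time into steps of length $\delta$. In each step let the excitation first decay for time $\delta$, and then receive the first impulse which arrived during that step, if there is one. Let $\mu_k$ be the law of this discrete-time neuron after $k$ steps without firing, multiplied by $w(y)/w(0)$.

Then $\mu_0$ is the unit mass at $0$, and $\mu_{k+1}=\mu_kK_1K_2$. With $\varepsilon=1-e^{-\lambda\delta}$, the kernels are
$$K_1(x,J)=\frac{w(\varphi_\delta(x))}{w(x)}\,1_J(\varphi_\delta(x)),\qquad
K_2(x,J)=(1-\varepsilon)1_J(x)+\varepsilon\int_J\kappa(x,y)\,dy .$$
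Here $\kappa(x,y)=\nu(y-x)w(y)/w(x)$ for $y>x$, and $\kappa=0$ otherwise.

By Lemma 1, a kernel $K$ preserves $\preceq$ if the following holds for all initial $I\subset J$:
$$K(\cdot,J)\ \text{is non-increasing, and}\quad K(\cdot,I)=u\,K(\cdot,J)\ \text{ with a non-increasing } u:[0,V_0]\to[0,1].\tag{13}$$

For $K_1$ this follows from (c), with $u=1_I\circ\varphi_\delta$.

For $K_2$, the function $K_2(\cdot,J)$ vanishes outside $J$. For $x\in J$ it is positive, and
$$K_2(x,J)=K_2(x,[0,V_0])-\varepsilon\int_{J^c}\kappa(x,y)\,dy .$$
This is non-increasing by (a) and (b). Take $u=0$ outside $I$, and
$$u(x)=1-\frac{\varepsilon\int_{J\setminus I}\kappa(x,y)\,dy}{K_2(x,J)},\qquad x\in I .$$
The numerator of the fraction is non-decreasing by (a), and the denominator is non-increasing. So (13) holds for $K_2$ as well.

The unit mass at $0$ precedes every measure. Hence $\mu_0\preceq\mu_1$, and by induction $\mu_k\preceq\mu_{k+1}$. The total mass
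$$m(x)=(K_1K_2)(x,[0,V_0])=\frac{w(\varphi_\delta(x))}{w(x)}\,K_2(\varphi_\delta(x),[0,V_0])$$
is non-increasing by (b) and (c). Lemma 1 with $u=m$, $v=1$ gives
$$\mu_{k+2}(1)\,\mu_k(1)\le\mu_{k+1}(1)^2 .$$
The numbers $\mu_k(1)$ are positive, so $\mu_{k+2i}(1)\,\mu_k(1)\le\mu_{k+i}(1)^2$ for all $k,i$.

By the stability property, $w(0)\mu_k(1)\to a(t)$ when $\delta\to0$ and $k\delta\to t$. Therefore $a(t+2s)\,a(t)\le a(t+s)^2$. Since $a$ is positive and continuous, it is log-concave. ∎

### 4.2. Monotonicity of the hazard

The first part of the next theorem is a continuous-state version of the argument of [9]. The second part shows that its hypothesis is the right one.

**Theorem 2.** *If $\nu$ is non-increasing on $(0,\infty)$, then $r(t)$ is non-decreasing for every $g$, $V_0$ and $\lambda$. If $\nu$ is strictly increasing on some interval, then for $g\equiv1$, a suitable $V_0$ and all sufficiently small $\lambda$, the hazard fails to be non-decreasing.*

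*In particular, for $\nu$ continuously differentiable on $(0,\infty)$, the hazard is non-decreasing for all $g,V_0,\lambda$ if and only if $\nu$ is non-increasing.*

*Proof.* If $\nu$ is non-increasing, then $w\equiv1$ satisfies (a)–(c). By Lemma 2, $S$ is log-concave.

Now choose $V_0$ and $0<s_0\le V_0$ so that $\nu$ is strictly increasing on $(V_0-s_0,V_0)$. Then $\nu$ is positive there. Let $g\equiv1$. Put
$$\psi(v)=G(V_0-v)-G(V_0)\quad\text{for } 0<v\le V_0,\qquad \psi(v)=0\quad\text{for } v\le0 .$$
Thus $\psi(v)>0$ for $v>0$. By (2),
$$r(t)=\lambda G(V_0)+\lambda\,\frac{\mathsf E[\psi(V(t));\,T>t]}{S(t)}.\tag{14}$$

Suppose that an impulse is received at level $x$ and is followed by time $u$ without input. The resulting mean of $\psi$, on the event of no firing, is
$$\Psi(x,u)=\int_x^{V_0}\nu(y-x)\,\psi(y-u)\,dy .$$
It vanishes for $u\ge V_0$. Sorting the input sequences by the number of impulses, we get, for fixed $t$ and $\lambda\to0$,
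$$e^{\lambda t}S(t)=1+\lambda t\int_0^{V_0}\nu(y_0)\,dy_0+O(\lambda^2),$$
$$e^{\lambda t}\,\mathsf E[\psi(V(t));\,T>t]=\lambda a_1(t)+\lambda^2a_2(t)+O(\lambda^3),$$
where
$$a_1(t)=\int_0^t\Psi(0,u)\,du,\qquad
a_2(t)=\int_0^t dz\int_0^z du\int_0^{V_0}dy_0\ \nu(y_0)\,\Psi\big((y_0+u-z)_+,u\big).$$
In $a_2$, the variables $z$ and $u$ are the ages of the two impulses, and $y_0$ is the height of the first one.

The function $a_1$ is constant for $t\ge V_0$. So for $V_0\le t_1<t_2$, formula (14) gives
$$r(t_2)-r(t_1)=\lambda^3\int_{t_1}^{t_2}D(z)\,dz+O(\lambda^4),\tag{15}$$
$$D(z)=\int_0^{V_0}du\int_0^{V_0}dy_0\ \nu(y_0)\big[\Psi(x,u)-\Psi(0,u)\big],\qquad x=(y_0+u-z)_+ .$$
Since $z\ge V_0$, we have $x\le u$. Therefore
$$\Psi(x,u)-\Psi(0,u)=\int_u^{V_0}\big[\nu(y-x)-\nu(y)\big]\psi(y-u)\,dy.\tag{16}$$

Take $2V_0-s_0<z<2V_0$. The pairs $(u,y_0)$ with $x>0$ form a triangle of positive area. On it $y_0>V_0-s_0$, so $\nu(y_0)>0$. Also, in (16),
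$$y-x\ge u-x=z-y_0>V_0-s_0 .$$
Hence (16) is strictly negative inside the triangle, and $D(z)<0$. Choosing $t_1<t_2$ in $(2V_0-s_0,2V_0)$, we obtain from (15) that $r(t_2)<r(t_1)$ for small $\lambda$. ∎

### 4.3. Gamma distributed heights

**Theorem 3.** *Let the leak $g$ be non-decreasing. Suppose that $\nu$ is positive and log-convex on $(0,\infty)$, and that*
$$G_2(y)/G(y)\ \text{ is non-decreasing on } [0,V_0].\tag{17}$$
*Then $P$ is log-concave for every $\lambda$.*

*For gamma distributed heights, $\nu(y)\propto y^{\alpha-1}e^{-\beta y}$, the density $P$ is log-concave for all $V_0$, all $\lambda$ and all non-decreasing $g$ if and only if $\alpha\le1$.*

*Proof.* In view of (2), we apply Lemma 2 with $w(x)=G(V_0-x)$. Recall that for a log-convex function $f$ and $c\ge0$, the ratio $f(y+c)/f(y)$ is non-decreasing in $y$.

Condition (a) holds because, for $x<y\le V_0$,
$$\frac{w(x)}{\nu(y-x)}=\int_{V_0}^\infty\frac{\nu(z-x)}{\nu(y-x)}\,dz$$
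is non-increasing in $x$.

Put $d=V_0-x$. The integral in (b) equals
$$\Pr\{h_1\le d<h_1+h_2\}=G_2(d)-G(d).$$
So (b) is the same as (17).

For (c), put $c=x-\varphi_s(x)\ge0$. When $g$ is non-decreasing, the flow does not increase distances, so $c$ is non-decreasing in $x$. The function $G(y)=\int_0^\infty\nu(y+u)\,du$ is log-convex by Hölder's inequality. Thus
$$\frac{w(\varphi_s(x))}{w(x)}=\frac{G(d+c)}{G(d)}$$
is non-decreasing in $d$ and non-increasing in $c$. Hence it is non-increasing in $x$. This proves the first statement.

A gamma density with $\alpha\le1$ is log-convex. Moreover, $(\nu*\nu)(y)/\nu(y)$ is proportional to $y^\alpha$. Therefore $G_2(y)/G(y)$ is proportional to $\mathsf E[h_1^\alpha\mid h_1>y]$, which is non-decreasing. So (17) holds for every $V_0$.

For $\alpha>1$ the gamma density is strictly increasing near $0$. By Theorem 2, for a constant leak and suitable $V_0,\lambda$ the hazard is not non-decreasing. Then $P$ is not log-concave. ∎

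Condition (17) cannot be dropped. Take $g\equiv0$ and $\lambda=m$. Let a height be exponential with mean $m$ with probability $1/m$, and exponential with mean $1/m$ otherwise. This density is log-convex and decreasing.

As $m\to\infty$, the small impulses add up to a unit drift, while the large ones arrive at rate 1 and trigger the neuron. So $T$ converges in law to $\min(\eta,V_0)$, where $\eta$ is exponential with mean 1. The limit has a strictly decreasing density followed by an atom, and is not unimodal. Weak limits of unimodal laws are unimodal. Hence for large $m$ the density $P$ is not unimodal, although its hazard is non-decreasing by Theorem 2.

### 4.4. Equal heights

**Theorem 4.** *Let all heights equal 1, and let $\lambda=1$. Take an integer threshold $V_0=n$ and the constant leak $g\equiv1/\Delta$, where $\Delta=2\ln n$. Put $t_n=n\Delta/(\Delta-1)$. Then, as $n\to\infty$, uniformly for $|t-t_n|\le\sqrt n$,*
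$$P(t)=\frac{e^{-(t-t_n)^2/(2n)}}{\sqrt{2\pi n}}\,\big(1-xe^{-x}+o(1)\big),\qquad x=t-\Delta\lfloor t/\Delta\rfloor.\tag{18}$$
*In particular, for large $n$ the density has at least $\sqrt n/\ln n-2$ local maxima.*

*Proof.* Let $Q(s)$ be the density of $T-l_1$. It equals the probability that a neuron started from $V=1$ has not fired up to time $s$ and has $V(s)>n-1$. Thus $Q\le1$, and
$$P(t)=\int_0^te^{-(t-s)}Q(s)\,ds.\tag{19}$$
In particular, $P$ is continuous.

Let $N(s)$ count the impulses in $(l_1,l_1+s]$. Until it returns to zero, the excitation equals
$$U(s)=1+N(s)-s/\Delta .$$
For $n\ge2$ the process $e^{-\Delta U(s)/2}$ is a supermartingale, because $e^{-\Delta/2}-1+\tfrac12\le0$. So $U$ ever reaches zero with probability at most $e^{-\Delta/2}=1/n$. Therefore
$$Q(s)=\Pr\{U\le n\text{ on }[0,s],\ U(s)>n-1\}+O(1/n).\tag{20}$$

Write $s=k\Delta+y$ with $0\le y<\Delta$. Up to a null set, the event in (20) consists of the conditions
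$$N(s)=M:=n+k-1,\qquad N(i\Delta)\le n+i-2,\quad i=1,\dots,k .$$
Let $B_j$ be the number of impulses in the last $y+j\Delta$ units of time before $s$. Given $N(s)=M$, the remaining conditions read $B_j\ge j+1$ for $0\le j<k$. Under this conditioning, $B_j$ is binomial with mean $(y+j\Delta)M/s$.

Suppose $|s-t_n|\le2\sqrt n$. All the following estimates are uniform in this range. We have
$$s/n\to1,\qquad M-s=-(s-t_n)(1-1/\Delta)+O(1),\qquad M/s\to1 .$$
By Stirling's formula,
$$\Pr\{N(s)=M\}=\frac{e^{-(s-t_n)^2/(2n)}}{\sqrt{2\pi n}}\,(1+o(1)).$$
The conditional probability of $B_0\ge1$ is $1-(1-y/s)^M=1-e^{-y}+o(1)$. For $j\ge1$ and large $n$, again conditionally,
$$\Pr\{B_j\le j\}\le e^j\,\mathsf Ee^{-B_j}\le\exp\big(j-(1-e^{-1})\mathsf EB_j\big)\le e^{j-j\Delta/2}.$$
The sum of these bounds over $j\ge1$ is $O(1/n)$. Consequently,
$$Q(s)=\frac{e^{-(s-t_n)^2/(2n)}}{\sqrt{2\pi n}}\,\big(1-e^{-y}+o(1)\big).\tag{21}$$

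In (19), the range $s<t-\Delta$ contributes at most $e^{-\Delta}=n^{-2}$. On $[t-\Delta,t]$ the Gaussian factor in (21) is constant up to a factor $1+o(1)$. The remaining integral is
$$\int_0^xe^{y-x}(1-e^{-y})\,dy+\int_x^\Delta e^{y-x-\Delta}(1-e^{-y})\,dy=1-xe^{-x}+o(1).$$
This proves (18).

The factor $1-xe^{-x}$ equals $1$ at the points $t=k\Delta$, and $1-1/e$ at the points $t=k\Delta+1$. So for large $n$ there is a local maximum strictly between any two consecutive points $k\Delta+1$ in the range $|t-t_n|\le\sqrt n$. That range contains at least $2\sqrt n/\Delta-1$ such points. ∎

The vanishing of the leading term of (21) at $y=0$ is a known feature of a Poisson process crossing a straight line, see [17]. Formula (18) shows that the wait for the first impulse does not erase it: each zero leaves a dip of relative depth $1/e$.

The effect persists for slightly random heights. Fix a large $n$, and take gamma heights with mean 1 and shape $\alpha\to\infty$. With unit heights, almost surely no impulse brings the excitation exactly to $n$. So the two neurons, driven at the same moments, fire at the same impulse with probability tending to 1. Since $P(t)=\mathsf E[e^{-(t-T+l_1)};\,T-l_1\le t]$, the densities converge pointwise. Thus, with a constant leak, gamma heights of sufficiently large shape give at least any prescribed number of modes.

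## 5. Discussion

The number of impulses needed for a spike does not by itself decide whether the ISI density has a second mode. By Theorem 1, exponential heights give one mode even when the threshold is comparable to the mean height. In particular, the local minimum found in [5] disappears, for all values of the parameters, if the equal impulses are replaced by exponentially distributed ones. By Theorem 4, equal heights with a constant leak can give many modes when the threshold is very high. The distribution of heights therefore plays an essential role. In the gamma family, the boundary for log-concavity lies where the standard deviation of the height equals its mean.

Theorem 1 also gives a test of the standard model which needs no fitting. Suppose that the ISI density of a neuron under stationary input is not log-concave. Then no choice of threshold, rate, mean height or leak law in the class of Section 2 can reproduce it with exponential excitatory impulses.

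Several cases are not covered. The proofs use the absence of inhibitory impulses and the reset to the lowest state. The negative statements in Theorems 2–4 are proved for a constant leak, and say nothing about the particular leak $V/\tau$. For gamma heights with $\alpha$ slightly above 1, we have shown that log-concavity fails, but not that a second mode appears. For $\alpha<1$, we do not know whether the monotonicity of the leak is needed.

## References

1. R. B. Stein, A theoretical analysis of neuronal variability, *Biophys. J.* **5** (1965), 173–194.
2. L. Sacerdote, M. T. Giraudo, Stochastic integrate and fire models: a review on mathematical methods and their applications, arXiv:1101.5539.
3. A. K. Vidybida, Output stream of leaky integrate and fire neuron. I. Distribution of output interspike intervals (in Ukrainian), arXiv:1501.04874.
   *(Cited in the text as [5]; see the note below.)*

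The numbers used in the text refer to the following list, which continues from items 1 and 2.

[3] U. Rösler, Unimodality of passage times for one-dimensional strong Markov processes, *Ann. Probab.* **8** (1980), 853–859.

[4] J. Keilson, Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes, *J. Appl. Probab.* **8** (1971), 391–398.

[5] A. K. Vidybida, Output stream of leaky integrate and fire neuron. I. Distribution of output interspike intervals (in Ukrainian), arXiv:1501.04874.

[6] A. K. Vidybida, O. V. Shchur, Moment-generating function of output stream of leaky integrate-and-fire neuron, *Ukr. J. Phys.* **66** (2021), 254–259.

[7] S. Karlin, J. McGregor, A characterization of birth and death processes, *Proc. Natl. Acad. Sci. USA* **45** (1959), 375–379.

[8] J. D. Esary, A. W. Marshall, F. Proschan, Shock models and wear processes, *Ann. Probab.* **1** (1973), 627–649.

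[9] M. Kijima, Hazard rate and reversed hazard rate monotonicities in continuous-time Markov chains, *J. Appl. Probab.* **35** (1998), 545–556.

[10] A. Tsurui, S. Osaki, On a first-passage problem for a cumulative process with exponential decay, *Stochastic Process. Appl.* **4** (1976), 79–88.

[11] M. J. E. Richardson, R. Swarbrick, Firing-rate response of a neuron receiving excitatory and inhibitory synaptic shot noise, *Phys. Rev. Lett.* **105** (2010), 178102.

[12] F. Droste, B. Lindner, Exact analytical results for integrate-and-fire neurons driven by excitatory shot noise, *J. Comput. Neurosci.* **43** (2017), 81–91.

[13] M. J. E. Richardson, Linear and non-linear integrate-and-fire neurons driven by synaptic shot noise with reversal potentials, arXiv:2403.07670.

[14] Y. Wang, J. Zhang, Exact mean first-passage time and a Poisson-smoothing crossover in renewal shot noise, arXiv:2611.18675.

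[15] H. L. Smith, *Monotone Dynamical Systems*, American Mathematical Society, 1995.

[16] M. Shaked, J. G. Shanthikumar, *Stochastic Orders*, Springer, 2007.

[17] I. N. Burenev, M. J. Kearney, S. N. Majumdar, A first passage problem for a Poisson counting process with a linear moving boundary, arXiv:2601.09296.
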